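\documentclass[12pt]{article}

\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\Prob{{\mathbf{Prob}}}
\def\CP{{\mathcal{CP}}}
\def\WCC{{\mathrm{WCC}}}
\def\SCC{{\mathrm{SCC}}}
\def\SCLP{{\mathrm{SCLP}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Stochastic Vs Worst-case Componentwise Condition Numbers under Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheung and Zhou showed that, for $m$ inputs, the Worst-case
componentwise condition number exceeds the Stochastic one by a factor
$O(\sqrt m)$. We determine how far this extends to perturbations that
are uniformly distributed subject to $r$ homogeneous linear
constraints. For $r\leq m/2-1$ the largest possible factor is of order
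$\sqrt m+r$, and for larger $r$ it is exactly $m-r+1$. In the first
range, the order $\sqrt m$ therefore persists if and only if
$r=O(\sqrt m)$, and we show that the optimal asymptotic factor
$\sqrt{3\pi m/2}$ persists if and only if $r=o(\sqrt m)$. We prove the
corresponding results for the loss of precision.
\end{abstract}

\section{Introduction}
Consider a computational problem with input $x\in\R^m$ and output
$f(x)\in\R^n$, where $f$ is continuously differentiable. Let
$L\subseteq\R^m$ be a linear subspace of codimension $r<m$. The
admissible perturbations of $x$ form the set
$$
\CP(x,\delta,L)=\{x'\in x+L:\ |x'_i-x_i|\leq\delta|x_i|
\mbox{ for } i=1,\dots,m\}.
$$
Throughout, we assume that all $x_i\neq0$, that $f_j(x)\neq0$ and that
$\nabla f_j(x)$ is not orthogonal to $L$. The notation
$x'\sim\mathcal S$ means that $x'$ is uniform on the convex set
$\mathcal S$, for the volume in its affine hull. The {\bf Worst-case}
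and {\bf Stochastic Componentwise} condition numbers and the {\bf
Stochastic Componentwise Loss of Precision} are
\begin{align*}
\WCC_j(x,L)&=\lim_{\delta\to0}\ \sup_{x'\in\CP(x,\delta,L)}
\frac{|f_j(x')-f_j(x)|}{\delta|f_j(x)|},\\
\SCC_j(x,L)&=\lim_{\delta\to0}\ \underset{x'\sim\CP(x,\delta,L)}{\E}
\frac{|f_j(x')-f_j(x)|}{\delta|f_j(x)|},\\
\SCLP_j(x,L)&=\lim_{\delta\to0}\ \underset{x'\sim\CP(x,\delta,L)}{\E}
\log\frac{|f_j(x')-f_j(x)|}{\delta|f_j(x)|},
\end{align*}
where $\log$ has base $2$. For $L=\R^m$ these are the quantities of
Cheung and Zhou \cite{CZ}, whose Theorem 2 gives
$\SCC_j/\WCC_j\geq(1-o(1))/(e\sqrt{3m})$.

Constraints arise when the perturbed data must keep a structure, such
as the row sums of a Markov matrix, the margins of a table or the
conservation laws of a flow (see \cite{GK} for structured condition
numbers). For Euclidean perturbations they do no harm. A central
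section of a ball is a ball, so the norm-wise theorem of \cite{CZ}
holds with $m-r$ in place of $m$. A section of a cube need not be a
cube, and the independence behind the componentwise theorem is lost.
Our goal is to find what remains of that theorem. Let
\begin{align*}
A(m,r)&=\inf\ \frac{\SCC_j(x,L)}{\WCC_j(x,L)},\\
\Delta(m,r)&=\sup\ \big(\log\WCC_j(x,L)-\SCLP_j(x,L)\big),
\end{align*}
taken over all $f,j,x$ and all $L$ of codimension $r$ as above. The
letters $c,C$ denote positive absolute constants, which may change
from line to line.

\begin{theorem}\label{main1}
For all $0\leq r<m$,
\begin{equation}\label{general}
A(m,r)\geq\frac{c}{\sqrt m+r}\qquad\mbox{and}\qquad
\Delta(m,r)\leq\log(\sqrt m+r)+C.
\end{equation}
If $r\leq m/2-1$, then
\begin{equation}\label{example}
A(m,r)\leq\frac{3}{\sqrt m+r}\qquad\mbox{and}\qquad
\Delta(m,r)\geq\log(\sqrt m+r)-\log3.
\end{equation}
If $m/2-1\leq r<m$, then
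\begin{equation}\label{exact}
A(m,r)=\frac1{m-r+1}\qquad\mbox{and}\qquad
\Delta(m,r)=(\log e)\sum_{i=1}^{m-r}\frac1i.
\end{equation}
\end{theorem}

Averaging over perturbations goes back to Weiss, Wasilkowski,
Wo\'zniakowski and Shub \cite{WWWS} and to Stewart \cite{S}. Armentano
\cite{A} allows the inputs to lie on a manifold, and so allows
constraints, but he measures perturbations in a Riemannian metric. Lotz
and Noferini \cite{LN} replace averages by quantiles in order to treat
singular problems.

For componentwise perturbations under arbitrary constraints, the best
earlier estimates we know come from convex geometry. Berwald's
inequality \cite{Be} gives $A(m,r)\geq1/(m-r+1)$, as it does for any
symmetric convex body of dimension $m-r$; so (\ref{exact}) only needs an
example. The volume bounds of Vaaler \cite{V} and Ball \cite{Ba}, used
in codimensions $r$ and $r+1$, give $A(m,r)\geq c\,2^{-r/2}/\sqrt m$.
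(For related bounds on non-central sections, with constants depending
on the codimension, see \cite{KR}.) These estimates yield the order
$1/\sqrt m$ for a bounded number of constraints, while (\ref{general})
yields it for $O(\sqrt m)$ of them.

\noindent{\bf Note:} Suppose the input is an $N\times N$ matrix with
nonzero entries, and perturbations preserve all row and column sums.
Then $m=N^2$ and $r=2N-1$, so $\SCC_j/\WCC_j\geq c/N$ for every problem,
as if there were no constraints. Berwald's bound is of order $1/N^2$
here.

The second theorem shows when the constraints start to affect the
leading constant. Denote by $\gamma$ Euler's constant.

\begin{theorem}\label{main2}
Let $m\to\infty$ and $0\leq r=r(m)\leq m/2-1$. Each of the statements
$$
A(m,r)=(1+o(1))\sqrt{\frac{2}{3\pi m}}\qquad\mbox{and}\qquad
\Delta(m,r)=\frac{\log(6e^\gamma m)}{2}+o(1)
$$
holds if and only if $r=o(\sqrt m)$.
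\end{theorem}

The constant $\sqrt{2/(3\pi)}\approx0.46$ replaces
$1/(e\sqrt3)\approx0.21$ in \cite{CZ}. For $r=0$ we claim no novelty:
that case follows from Proschan's peakedness theorem \cite{P} and the
central limit theorem (compare \cite{WWWS}). Both tools rely on
independence.

Our proofs use integration by parts instead, in the manner of the
Cram\'er--Rao inequality. We construct a vector field that satisfies
the constraints, moves the output at unit speed and slows down towards
each face of the cube. The main step, Lemma \ref{key}, shows that
enforcing the constraints typically costs only $O(r+1)$ in Dikin's local
norm \cite{D}. Theorem \ref{main1} is proved in Section \ref{s1} and
Theorem \ref{main2} in Section \ref{s2}. Between the ranges of
Theorem \ref{main2} and of (\ref{exact}), we determine $A(m,r)$ only up
to an absolute factor.

\section{Proof of Theorem \ref{main1}}\label{s1}
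We write $\|\cdot\|$ for the Euclidean norm and $a\circ b$ for the
entrywise product. Put $x'_i=x_i(1+\delta u_i)$. Then
$x'\sim\CP(x,\delta,L)$ means that
$$
u\sim K=V\cap[-1,1]^m,\qquad\mbox{where}\quad V=\{u:\ x\circ u\in L\}.
$$
Let $g$ be the positive multiple of $x\circ\nabla f_j(x)$ with
$\max_{u\in K}g^Tu=1$. Fix $y\in K$ with $g^Ty=1$, and let $T=g^Tu$.
Then
\begin{equation}\label{reduce}
\frac{\SCC_j}{\WCC_j}=\E|T|\qquad\mbox{and}\qquad
\log\WCC_j-\SCLP_j=-\E\log|T|.
\end{equation}
Indeed, $(f_j(x')-f_j(x))/\delta$ converges in $C^1(K)$ to a positive
multiple of $T$. For small $\delta$ its derivative in the direction $y$
is bounded away from $0$. So it lies in $[-s,s]$ with probability $O(s)$,
uniformly in $\delta$, and the logarithms are uniformly integrable.

Every linear image of $u$ has an even log-concave density on the
subspace that it spans. We also use the standard bound
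\begin{equation}\label{lc}
p(t)\leq \frac C\sigma\, e^{-c|t|/\sigma}
\end{equation}
for an even log-concave density $p$ on $\R$ with variance $\sigma^2$
(see \cite{BGVV} for these facts). A variable $S$ with such a density
therefore satisfies
\begin{equation}\label{moments}
c\sigma\leq\exp(\E\ln|S|)\leq\E|S|\leq\sigma.
\end{equation}
From now on,
$$
k=r+1,\qquad \ell=m-r,\qquad d_i=1-u_i^2,\qquad
\beta(t)=\frac{3t^2-1}{2}.
$$
The first two lemmas recover some consequences of independence after
$O(r)$ coordinates are set aside.

\begin{lemma}\label{pairs}
For all $i$ and $s>0$, $\Prob(d_i\leq s)\leq s$. Moreover, there is a
set $H_1$ of at most $12r$ indices such that
$$
\Prob(d_i\leq s,\ d_j\leq s)\leq Cs^2
\qquad\mbox{for all distinct } i,j\notin H_1 \mbox{ and all } s>0.
$$
\end{lemma}
\begin{proof}
Either $u_i=0$ on $K$, or $|u_i|$ has a nonincreasing density on
$[0,1]$. So
\begin{equation}\label{edge}
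\Prob(|u_i|\geq1-s)\leq s.
\end{equation}
Since $d_i\geq1-|u_i|$, the first claim follows.

Let $\pi_i$ be the probability that $i$ is the first index with
$|u_i|=\|u\|_\infty$. This event is a cone, so its intersection with
$\{\|u\|_\infty\geq1-s\}$ has probability $\pi_i(1-(1-s)^\ell)$. Letting
$s\to0$ in (\ref{edge}) gives $\ell\pi_i\leq1$. Also
$\sum_i(1-\ell\pi_i)=r$. Hence $H_1=\{i:\ell\pi_i<11/12\}$ has at most
$12r$ elements.

Fix distinct $i,j\notin H_1$ and let $M=\max\{|u_i|,|u_j|\}$. The two
cones are disjoint, so
\begin{equation}\label{twoedges}
\Prob(M\geq1-s)\geq\tfrac{11}{6}s-o(s)\qquad\mbox{as } s\to0.
\end{equation}
If $(u_i,u_j)$ were confined to a line, $M$ would coincide with one of
$|u_i|,|u_j|$, contradicting (\ref{edge}). So $(u_i,u_j)$ has an even
log-concave density $h$ on $\R^2$. The density of $M$ is $tB(t)$, where
$B(t)=\int_{\partial[-1,1]^2}h(tv)\,dv$ is nonincreasing. By
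(\ref{twoedges}), $B\geq11/6$ on $(0,1)$, and so
$\Prob(M\leq1/2)\leq1-\frac{11}6\cdot\frac38=\frac5{16}$. By
(\ref{edge}), $\Prob(|u_i|\leq3/8)\geq3/8$. Therefore
$$
\Prob(|u_i|\leq3/8,\ |u_j|>1/2)\geq1/16.
$$
This part of the square has area less than $1$, so it contains a point
$a$ with $h(a)\geq1/16$. Exchanging $i$ and $j$ gives a second such point
$a'$, and $|\det(a,a')|\geq\frac14-\frac9{64}=\frac7{64}$. By
log-concavity, $h\geq\sqrt{h(0)/16}$ on the parallelogram with vertices
$\pm a/2,\pm a'/2$, whose area is at least $7/128$. Since $\int h=1$, we
get $\max h=h(0)\leq C$. The second claim follows.
\end{proof}

We need two published results. Vaaler's theorem \cite{V} states that
the $\ell$-dimensional volume of $K$ is at least $2^\ell$. Ball's form of
the Brascamp--Lieb inequality \cite{Ba} states that, if unit vectors
$v_i\in V$ and numbers $c_i>0$ satisfy $\sum c_iv_iv_i^T=I_V$, then
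$$
\int_V\prod_i\phi_i(v_i^Tu)^{c_i}\,du\leq
\prod_i\left(\int_\R\phi_i\right)^{c_i}
$$
for all integrable $\phi_i\geq0$. The next proof adapts Ball's estimate
for sections of the cube. We apply $\beta$ to vectors entrywise.

\begin{lemma}\label{subg}
There is a set $H_2$ of at most $2r$ indices with the following
property. If $y'\in[-1,1]^m$ vanishes on $H_2$ and $P$ is an orthogonal
projection of rank at most $k$, then
$\E\|P(y'\circ\beta(u))\|^2\leq8k$.
\end{lemma}
\begin{proof}
Write the orthogonal projection of the $i$th coordinate vector onto $V$
as $\sqrt{c_i}\,v_i$ with $\|v_i\|=1$. Then $\sum c_iv_iv_i^T=I_V$,
$\sum(1-c_i)=r$, and $u_i=\sqrt{c_i}\,v_i^Tu$ on $V$. Let
$H_2=\{i:c_i<1/2\}$.

On $[-1,1]$, $\beta$ has mean $0$ and values in $[-1/2,1]$. Hoeffding's
lemma gives $\int_{-1}^1e^{\lambda\beta}\leq2e^{9\lambda^2/32}$. For
$a\in\R^m$ vanishing on $H_2$, the two results above give
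\begin{align*}
\E\, e^{a^T\beta(u)}
&\leq2^{-\ell}\prod_{c_i>0}\left(c_i^{-1/2}\int_{-1}^1
e^{a_i\beta(t)/c_i}dt\right)^{c_i}\\
&\leq\prod_{c_i>0}c_i^{-c_i/2}\,e^{9a_i^2/(32c_i)}
\ \leq\ e^{r/2+\|a\|^2},
\end{align*}
where we used $-c_i\ln c_i\leq1-c_i$. Take $a=y'\circ PG/2$, where $G$ is
an independent standard Gaussian vector, and average over $G$:
$$
\E\, e^{\|P(y'\circ\beta(u))\|^2/8}\leq e^{r/2}\,\E\, e^{\|PG\|^2/4}
\leq e^{r/2}2^{k/2}\leq e^k.
$$
Jensen's inequality completes the proof.
\end{proof}

Let $V_0=\{v\in V:g^Tv=0\}$ and $F=V_0^\perp$, so that $\dim F=k$. The
next lemma is a variant of the reweighting lemma of Cohen, Lee, Musco,
Musco, Peng and Sidford \cite[Lemma 1]{CLM}, with a positive lower bound
on the weights.

\begin{lemma}\label{weights}
There are weights $\omega_i\in[\frac1{2k},1]$, equal to $\frac1{2k}$ on
$H_1\cup H_2$, with the following properties. The set
$H=\{i:\omega_i<1\}$ has at most $18k$ elements, and the orthogonal
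projection $P$ onto $\{\sqrt\omega\circ a:a\in F\}$ satisfies
$P_{ii}\leq1/4$ whenever $\omega_i>\frac1{2k}$.
\end{lemma}
\begin{proof}
Let the columns of $U$ be a basis of $F$. Among the weights in
$[\frac1{2k},1]^m$ with the prescribed values on $H_1\cup H_2$, minimize
$$
\ln\det(U^T\diag(\omega)U)-\frac14\sum_i\ln\omega_i.
$$
The derivative with respect to $\ln\omega_i$ is $P_{ii}-1/4$. Let
$i\notin H_1\cup H_2$. At the minimum, $P_{ii}\leq1/4$ if
$\omega_i>\frac1{2k}$, and $P_{ii}\geq1/4$ if $\omega_i<1$. Since
$\tr P=k$, the second case occurs at most $4k$ times. So
$|H|\leq14r+4k$.
\end{proof}

Let $\Omega=V\cap(-1,1)^m$. For $u\in\Omega$, let $D=\diag(d_i)$ and
define the local norm $\|v\|_u=\|D^{-1}v\|$. Let $\Pi=\Pi(u)$ be the
projection of $\R^m$ onto $V_0$ that is orthogonal for this norm. Its
kernel is $D^2F$. Put
$$
b=y\circ\beta(u),\qquad z=b-\Pi b,\qquad R=\|z\|_u.
$$
Both $z$ and $R^2$ are smooth on $\Omega$. For $a\in F$ we have
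$a^Tb=a^Tz\leq\|Da\|R$, with equality at $a=D^{-2}z\in F$. So
\begin{equation}\label{dual}
R=\max_{0\neq a\in F}\frac{a^Tb}{\|Da\|}.
\end{equation}

\begin{lemma}\label{key}
For every $\rho>0$, $\Prob(R>\rho)\leq C\sqrt{k/\rho}$.
\end{lemma}
\begin{proof}
It suffices to show that $\Prob(R>3k/s^2)\leq Cs$ for $0<s<1$. Take
$\omega,H,P$ from Lemma \ref{weights}. For a vector $a$, let $\bar a$ be
$a$ with its entries in $H$ replaced by $0$. Let $\bar P$ be the
orthogonal projection onto $\{\bar a:a\in F\}$. Define the random set
$$
J=\left\{i:\ \omega_i>\tfrac1{2k},\ d_i\leq s/\sqrt k\right\},
$$
which is disjoint from $H_1$, and consider the three events
\begin{equation}\label{events}
\sum_{i\in H}d_i^{-2}<\frac{k^2}{s^2},\qquad
\sum_{i,j\in J,\ i\neq j}P_{ij}^2\leq\frac1{16},\qquad
\|\bar P\bar b\|^2\leq\frac{k}{s^2}.
\end{equation}
By Lemma \ref{pairs},
$\E\min\{d_i^{-2},k^2/s^2\}\leq\int_0^{k^2/s^2}t^{-1/2}dt=2k/s$.
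Markov's inequality for the sum of these minima shows that the first
event fails with probability at most $36s$. By Lemma \ref{pairs} again,
the second sum has expectation at most
$C(s^2/k)\sum_{i,j}P_{ij}^2=Cs^2$. By Lemma \ref{subg} with $y'=\bar y$,
the third event fails with probability at most $8s^2$. So all three
hold with probability at least $1-Cs$.

Assume that they hold, and let $a\in F$. The principal submatrix of $P$
indexed by $J$ has norm at most $1/4+1/4$. Since $\sqrt\omega\circ a$ is
in the range of $P$,
$$
\sum_{i\in J}\omega_ia_i^2\leq\frac12\sum_i\omega_ia_i^2.
$$
Every $i\notin J$ satisfies $\omega_i\leq kd_i^2/s^2$. This is clear if
$d_i>s/\sqrt k$. Otherwise $\omega_i=\frac1{2k}$, so $i\in H$, and the
first event gives $d_i>s/k$. Consequently,
$$
\|\bar a\|^2\leq\sum_i\omega_ia_i^2\leq2\sum_{i\notin J}\omega_ia_i^2
\leq\frac{2k}{s^2}\|Da\|^2.
$$
Since $|b_i|\leq1$, the Cauchy--Schwarz inequality and (\ref{events})
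give
$$
a^Tb\leq\sum_{i\in H}|a_i|+\|\bar a\|\,\|\bar P\bar b\|
\leq\left(\frac ks+\frac{\sqrt2\,k}{s^2}\right)\|Da\|.
$$
By (\ref{dual}), $R\leq3k/s^2$.
\end{proof}

\begin{lemma}\label{field}
Let $\rho\geq m^{1/4}$. There is a function $\chi:\Omega\to[0,1]$, equal
to $1$ where $R\leq\rho$, such that for all smooth
$\zeta,\eta:\R\to\R$ with $|\zeta|\leq1$,
$$
\big|\E[\chi\,\zeta(T)\eta'(T)]\big|\leq\sqrt{\E\,\eta(T)^2}
\left(\sqrt{\E\big[9\|u\|^2\zeta(T)^2+\zeta'(T)^2\big]}+C\rho\right).
$$
\end{lemma}
\begin{proof}
Consider the vector field
$$
w=y-\Pi b=y-b+z=\tfrac32Dy+z.
$$
It takes values in $V$, and $g^Tw=1$. Denote by $\partial_h$ the
derivative in a direction $h\in V$. We have
$\partial_hb_i=3y_iu_ih_i$ and $\partial_h(d_i^{-2})=4u_ih_id_i^{-3}$.
Differentiating the relation $D^{-2}z\in F$ shows that
$\partial_hz+4D^{-1}(u\circ z\circ h)$ lies in $D^2F=\ker\Pi$. Since
$\partial_hw=\partial_hz-\partial_hb$ lies in $V_0$, applying $\Pi$ gives
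\begin{equation}\label{dw}
\partial_hw=-\Pi(q\circ h),\qquad\mbox{where}\quad
q_i=u_i\left(3y_i+\frac{4z_i}{d_i}\right).
\end{equation}
Regard $\nabla w$ as an operator on $V$, and let $Q=\diag(q)$. The range
of $\Pi$ lies in $V$, so the trace of $(\nabla w)^2$ equals that of
$(\Pi Q)^2$ on $\R^m$. The matrix $\tilde\Pi=D^{-1}\Pi D$ is a Euclidean
orthogonal projection, and $D$ commutes with $Q$. Hence
\begin{equation}\label{trace}
\tr\big((\nabla w)^2\big)=\tr(\tilde\Pi Q\tilde\Pi Q)\leq\|q\|^2
\leq(3\|u\|+4R)^2.
\end{equation}
Next, $z^TD^{-2}\partial_hz=z^TD^{-2}\partial_hb$ because
$\partial_hz-\partial_hb\in V_0$. So
\begin{align}
|\partial_hR^2|&=\left|\sum_i\left(6y_iu_i\frac{z_i}{d_i}
+4u_i\frac{z_i^2}{d_i^2}\right)\frac{h_i}{d_i}\right|\nonumber\\
&\leq6R\|h\|_u+4R^2\|D^{-1}h\|_\infty.\label{dR}
\end{align}
Let $v=\partial_ww\in V_0$. On the set $\{R\leq2\rho\}$, equation
(\ref{dw}) and $1\leq\sqrt m\leq\rho^2$ give
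\begin{gather*}
\|D^{-1}w\|_\infty\leq\tfrac32+R\leq C\rho,\qquad
\|w\|_u\leq\tfrac32\sqrt m+R\leq C\rho^2,\\
\|D^{-1}v\|_\infty\leq\|v\|_u\leq3\|w\|_u+4R\|D^{-1}w\|_\infty
\leq C\rho^2.
\end{gather*}
Fix a smooth $\theta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to
$0$ on $[4,\infty)$, and let $\chi=\theta(R^2/\rho^2)$. By (\ref{dR}),
\begin{equation}\label{dchi}
|\partial_w\chi|\leq C\rho\qquad\mbox{and}\qquad
|\partial_v\chi|\leq C\rho^2.
\end{equation}

To avoid boundary terms, let $\Phi=-\sum\ln d_i$ and, for large $N$,
$$
\xi=\chi\,\zeta(T)\,\theta(\Phi/N),\qquad W=\xi w.
$$
The field $W$ is smooth and has compact support in $\Omega$. Integrating
by parts in $V$, once for the first identity and twice for the second,
\begin{align}
\E[\xi\,\eta'(T)]&=-\E[\eta(T)\dv W],\label{ibp1}\\
\E(\dv W)^2&=\E\tr\big((\nabla W)^2\big)\nonumber\\
&=\E\big[\xi^2\tr\big((\nabla w)^2\big)+2\xi\,\partial_v\xi
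+(\partial_w\xi)^2\big].\label{ibp2}
\end{align}
Since $|\partial_h\Phi|\leq2\sqrt m\,\|h\|_u$, both $\partial_w\Phi$ and
$\partial_v\Phi$ are bounded on $\{R\leq2\rho\}$. So the terms of
(\ref{ibp2}) in which $\theta(\Phi/N)$ is differentiated tend to $0$ as
$N\to\infty$. Recall that $\partial_wT=1$ and $\partial_vT=0$. By
(\ref{trace}) and (\ref{dchi}), the upper limit of (\ref{ibp2}) is at most
$$
\E\left[\big(3\|u\|\,|\zeta(T)|+8\rho\big)^2+C\rho^2
+\big(|\zeta'(T)|+C\rho\big)^2\right].
$$
Apply the Cauchy--Schwarz inequality to (\ref{ibp1}), let $N\to\infty$
and use Minkowski's inequality.
\end{proof}

The last lemma supplies all our examples. Let $p_N$ be the density of
the mean of $N$ independent variables uniform on $[-1,1]$. It is even and
nonincreasing in $|t|$. On $[-1,1]$, $p_1(t)=1/2$ and $p_2(t)=1-|t|$.

\begin{lemma}\label{groups}
Split the $m$ indices into $r+1$ nonempty groups of sizes
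$N_0,\dots,N_r$. Let $L$ consist of the vectors that have the same mean
on every group. Then $L$ has codimension $r$. For $f(x)=x_1+\dots+x_m$ at
$x=(1,\dots,1)$, the density of $T$ is proportional to
$p_{N_0}\cdots p_{N_r}$.
\end{lemma}
\begin{proof}
The $r+1$ group means are linearly independent functionals, which gives
the codimension. Here $V=L$ and $T$ is the common mean. The slice
$\{T=t\}$ of $K$ is an orthogonal product of slices of cubes, and the
volume of the $i$th factor is proportional to $p_{N_i}(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
\begin{proof}
By Lemma \ref{key}, we can choose $\rho=m^{1/4}+Ck$ so that
$\Prob(R\leq\rho)\geq1/2$. Lemma \ref{field} with $\zeta=1$ and
$\eta(t)=t$ gives $1/2\leq\sqrt{\E T^2}\,(3\sqrt m+C\rho)$. Hence
\begin{equation}\label{variance}
\sqrt{\E T^2}\geq\frac{c}{\sqrt m+r}.
\end{equation}
Combining (\ref{reduce}), (\ref{moments}) and (\ref{variance}) proves
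(\ref{general}).

Let $r\leq m/2-1$. In Lemma \ref{groups}, take $r$ groups of size $2$ and
one of size $N=m-2r$. The density of $T$ is proportional to
\begin{equation}\label{density}
(1-|t|)^r\,p_N(t).
\end{equation}
Multiplying a density by a nonincreasing function of $|t|$ and
normalizing cannot increase the mean of $|t|$. Applying this to each
factor of (\ref{density}),
$$
\E|T|\leq\min\left\{\frac1{r+2},\frac1{\sqrt{3N}}\right\}
\leq\frac{3}{\sqrt m+r},
$$
because $\sqrt m+r\leq\sqrt N+\sqrt{2r}+r\leq\sqrt{3N}+2(r+2)$. Together
with Jensen's inequality, this proves (\ref{example}).

Let $r\geq m/2-1$. In Lemma \ref{groups}, take $\ell-1$ groups of size
$2$ and $2r+2-m$ of size $1$. Then $|T|$ has density
$\ell(1-t)^{\ell-1}$ on $[0,1]$, so
$$
\E|T|=\frac1{\ell+1}\qquad\mbox{and}\qquad
\E\ln|T|=-\sum_{i=1}^\ell\frac1i.
$$
The classical argument shows that these values are minimal. For
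$\ell=1$, $T$ is always uniform. For $\ell\geq2$, let $p$ be the density
of $T$ in any problem. By Brunn's theorem, $p^{1/(\ell-1)}$ is concave on
$[-1,1]$. So $p(t)/(1-t)^{\ell-1}$ is nondecreasing on $[0,1)$, and $|T|$
stochastically dominates the variable in the example. This proves
(\ref{exact}).
\end{proof}

\section{Proof of Theorem \ref{main2}}\label{s2}
Let $Z$ be a standard normal variable. Then $\E|Z|=\sqrt{2/\pi}$ and
$\E\ln|Z|=-(\gamma+\ln2)/2$. The following lemma identifies what
Lemma \ref{field} implies in the limit.

\begin{lemma}\label{gauss}
Let $S$ have an even log-concave density $p$. Suppose that
\begin{equation}\label{limit}
\big(\E[\zeta(S)\eta'(S)]\big)^2\leq
\E[\eta(S)^2]\ \E[\zeta(S)^2+\zeta'(S)^2]
\end{equation}
for all smooth compactly supported $\zeta,\eta$. Then $|S|$
stochastically dominates $|Z|$.
\end{lemma}
\begin{proof}
Since $p$ is bounded, (\ref{limit}) shows that the distributional
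derivative of $\zeta p$ belongs to $L^2(\R)$ for every $\zeta$. So we may
take $p$ to be continuous on all of $\R$. Write $p=e^{-\varphi}$ on the
open interval $I=\{p>0\}$, where $\varphi$ is even and convex.

If $\zeta$ is supported in $I$, then
$\int\zeta\eta'p=-\int\eta(\zeta'-\zeta\varphi')p$. Taking the supremum
over $\eta$ in (\ref{limit}) gives
$\int(\zeta'-\zeta\varphi')^2p\leq\int(\zeta^2+\zeta'^2)p$. Therefore
$$
\int\zeta^2p\,d\varphi'=-\int(\zeta^2p)'\varphi'\,dt
=\int(\zeta^2\varphi'^2-2\zeta\zeta'\varphi')p\,dt\leq\int\zeta^2p\,dt.
$$
So the measure $d\varphi'$ is at most Lebesgue measure on $I$. Since
$\varphi'$ is odd, $\varphi'(t)\leq t$ for $t\geq0$ in $I$. Thus $p$
cannot tend to $0$ at a finite endpoint, and $I=\R$. Hence
$p(t)e^{t^2/2}$ is nondecreasing on $[0,\infty)$, which gives the
stochastic order.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}
\begin{proof}
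For a sequence of problems with parameters $(m,r)$, put
$S_m=\sqrt{3m}\,T$ and $\sigma_m^2=\E S_m^2$. Suppose that, along a
subsequence, $S_m$ converges in distribution to a nondegenerate $S$. By
(\ref{lc}), $\sigma_m$ then stays in a compact subset of $(0,\infty)$, and
the densities have a common exponentially decaying bound. So $S$ has an
even log-concave density, and
\begin{equation}\label{conv}
\E|S_m|\to\E|S|\qquad\mbox{and}\qquad\E\ln|S_m|\to\E\ln|S|.
\end{equation}

Consider first the example (\ref{density}), along a subsequence with
$r/\sqrt m\to\alpha<\infty$. The weights $(1-|s|/\sqrt{3m})_+^r$ are
bounded by $1$ and converge locally uniformly to $e^{-\alpha|s|/\sqrt3}$.
By the central limit theorem, $S_m$ converges to a variable with density
proportional to
$$
\exp\left(-\frac{\alpha|s|}{\sqrt3}-\frac{s^2}2\right).
$$
If $\alpha>0$, both limits in (\ref{conv}) are strictly smaller than their
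values for $Z$. By (\ref{reduce}), both statements of the theorem fail.
They also fail if $r/\sqrt m\to\infty$ along a subsequence, by
(\ref{example}). So $r=o(\sqrt m)$ is necessary.

Now let $r=o(\sqrt m)$. The case $\alpha=0$ shows that the example
attains the stated asymptotic values. It remains to prove that every
sequence of problems satisfies
\begin{equation}\label{goal}
\liminf\E|S_m|\geq\E|Z|\qquad\mbox{and}\qquad
\liminf\E\ln|S_m|\geq\E\ln|Z|.
\end{equation}
By (\ref{variance}), $\sigma_m\geq c$. Along a subsequence with
$\sigma_m\to\infty$, (\ref{goal}) follows from (\ref{moments}). So it
suffices to treat subsequences along which $S_m$ converges to a
nondegenerate $S$.

We have $\|u\|^2-m/3=\frac23\sum_i\beta(u_i)$. Apply Lemma \ref{subg} with
$y'$ the indicator of the complement of $H_2$ and $P$ the projection onto
the line through $(1,\dots,1)$. This gives
\begin{equation}\label{shell}
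\E\left|\|u\|^2-\frac m3\right|\leq\frac23\left(\sqrt{8km}+2r\right)=o(m).
\end{equation}
Take $\rho=m^{1/4}\sqrt k$. Then $\rho\geq m^{1/4}$, $\rho=o(\sqrt m)$ and
$k/\rho\to0$. By Lemma \ref{key}, the function $\chi$ of
Lemma \ref{field} satisfies $\E(1-\chi)\to0$.

Let $\zeta,\eta$ be smooth and compactly supported, with $|\zeta|\leq1$.
Apply Lemma \ref{field} to $\zeta(\sqrt{3m}\,t)$ and $\eta(\sqrt{3m}\,t)$,
and divide by $\sqrt{3m}$:
\begin{multline*}
\big|\E[\chi\,\zeta(S_m)\eta'(S_m)]\big|\\
\leq\sqrt{\E\,\eta(S_m)^2}\left(\sqrt{\E\left[\frac{3\|u\|^2}{m}
\zeta(S_m)^2+\zeta'(S_m)^2\right]}+o(1)\right).
\end{multline*}
By (\ref{shell}), the limit of this inequality is (\ref{limit}). The
restriction $|\zeta|\leq1$ is removed by scaling. Lemma \ref{gauss} and
(\ref{conv}) now give (\ref{goal}).
\end{proof}

\end{document}
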